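# When Price Discovery Stops: Competitive Dealers versus a Specialist under Recurrent Information Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which market structures can sustain price discovery when a security's value keeps changing. The value is a Gaussian random walk that market makers observe only through public, unit-sized orders. Traders' private values have a positive, symmetric, log-concave density with tails lighter than exponential. We prove that there are two critical volatilities, $0<\sigma_c<\sigma_s<\infty$. Below $\sigma_c$, zero-profit dealers trade forever and prices track the value. Above $\sigma_c$, every market that never posts a loss-making quote has a last trade, with probability one. This includes both competitive dealers and a myopic monopolist. A specialist who does not discount, and who is willing to experiment, earns profit at a positive long-run rate below $\sigma_s$ and cannot do so above it. Between the two thresholds, traders' expected surplus is proportional to the horizon under the specialist and bounded under competition. We characterize $\sigma_c$ exactly as the volatility at which a long-standing limit order breaks even.

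## 1 Introduction

Market makers learn what a security is worth from the orders their quotes attract. Trading and information therefore depend on each other. A market maker who knows little must quote a wide spread. A wide spread attracts few orders, and in the meantime the value moves on. Glosten and Milgrom (1985) observed that adverse selection can shut a competitive market, and Glosten (1989) showed that a monopolist may keep such a market open.

Leach and Madhavan (1990) proposed that a specialist's distinctive function is to invest in information by experimenting with prices. They established the optimality of experiments after a single information event. They set aside the question of effectiveness, noting that information shocks recur. They closed with the suggestion that competition produces too little of this investment, and that this may explain why specialist systems endure. Leach and Madhavan (1993) then showed, for a value that is drawn once, that an experimenting specialist may open a market where competing dealers fail.

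The long-run question is different. Suppose the value is initially known, the market is functioning, and shocks keep arriving. Does passive learning keep up? If it does not, can active learning pay for itself indefinitely?

We answer both questions for a Gaussian random-walk value and unit orders from traders with symmetric, log-concave, light-tailed private values. The fate of the competitive market depends on the sign of one number, $\kappa$: the expected loss on a limit order that is executed after standing for a very long time. If $\kappa<0$, the market recovers from every lull. If $\kappa>0$, it eventually enters a lull that never ends, although finite quotes are posted in every round. A specialist can operate profitably on a strictly larger, but still bounded, range of volatilities. Monopoly alone does not achieve this. When $\kappa>0$ he must post loss-making quotes in a positive expected fraction of all rounds.

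Our traders are those of Das (2005). Das and Magdon-Ismail (2008) compare monopoly and competition in that setting after a single shock, using a Gaussian approximation to beliefs. Kühn and Riedel (2012) prove existence and uniqueness of competitive quotes for a finite-state Markov value. Nadkarni et al. (2023) study the spread when the value is a random walk, but the noise traders in their analysis accept any price, so trading cannot stop. Derchu (2020) filters a Brownian value from order flow for given quoting rules. The breakdown conditions of Mailath and Nöldeke (2006) are static, and the threshold in Feys (2026) comes from a cap on the spread. Keller and Rady (1999) find distinct regimes of experimentation for a product monopolist whose demand switches between two states. We know of no earlier exact survival threshold for Bayesian dealers facing a random-walk value, or of a proof that a specialist's threshold is strictly higher.

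The main proofs use likelihood-ratio comparisons (Karlin (1968)) between beliefs and traveling waves, an idea that goes back to Kolmogorov, Petrovskii and Piskunov (1937). The bound on the specialist uses a variant of Fisher information, in the spirit of Stam (1959). Beliefs are exact throughout.

Section 2 presents the model and the results. Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 The Model

Trading takes place in rounds $t=1,2,\dots$. The value of the security follows

$$\theta_t=\theta_{t-1}+\xi_t,\qquad \theta_0=0,$$

where the $\xi_t$ are independent $N(0,\sigma^2)$ variables with density $g$. One trader arrives in each round, with reservation price $w_t=\theta_t+\eta_t$. The private values $\eta_t$ are i.i.d. and independent of the shocks. Their density $f$ is positive, even and log-concave, and $\log f(x)/|x|\to-\infty$ as $|x|\to\infty$. The normal density is the leading case. Let $F$ be the distribution function and $\bar F=1-F$.

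A *rule* assigns a bid $b_t$ and an ask $a_t\ge b_t$ to each history $H_{t-1}$ of earlier outcomes. An infinite quote is a withdrawn one. The trader buys one unit if $w_t>a_t$, sells one if $w_t<b_t$, and otherwise does nothing. The outcome is public, and market makers have no other information. Their profit in round $t$ is

$$(a_t-\theta_t)1\{w_t>a_t\}+(\theta_t-b_t)1\{w_t<b_t\}.$$

Expected demand equals expected supply at the price $\theta_t$. This is therefore the two-sided objective of Leach and Madhavan (1990, Section 3.3), with unit orders and a moving clearing price. A finite horizon $T$ can be read as the date of the next public announcement.

Let $\mu_t$ and $\nu_t$ be the densities of $\theta_t$ given $H_{t-1}$ and $H_t$ respectively, and let $m_t$ be the mean of $\mu_t$. Writing $Pu=g*u$, we have $\mu_1=g$ and $\mu_{t+1}=P\nu_t$.

### 2.1 Competition and Passive Learning

If beliefs are proportional to $u$, the expected loss on an ask $a$, given that it is executed, is

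$$\Lambda(u,a)=\frac{\int yF(y)\,u(a+y)\,dy}{\int F(y)\,u(a+y)\,dy}.\tag{1}$$

Every statement about asks has a mirror image for bids, which we use without further comment.

**Lemma 1** *After every history, $\mu_t(x)e^{x^2/(2\sigma^2t)}$ is log-concave. The function $\Lambda(\mu_t,\cdot)$ is continuous and strictly decreasing. It has exactly one zero, which exceeds $m_t$.*

The *competitive rule* sets the ask at this zero and the bid at its mirror image, as in Glosten and Milgrom (1985). A *no-loss rule* is any rule under which neither quote ever has negative conditional expected profit. The competitive rule is a no-loss rule. So is the rule of a myopic monopolist, who would always prefer to withdraw a losing quote.

#### 2.1.1 The Loss on a Stale Quote

Start from a flat prior and leave an ask standing at zero, with no bid. After $n$ rounds without execution, beliefs are proportional to $u_n$, where

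$$u_0=1,\qquad u_{n+1}=P(\bar Fu_n).$$

If the order is executed in the next round, its expected loss is $\kappa_n=\Lambda(u_n,0)$, for $n\ge1$. The order loses when the value has jumped past it. It gains when an eager buyer arrives while the value is still below it.

**Lemma 2** *The sequence $\kappa_n$ decreases to a finite limit $\kappa$. The functions $u_n/u_n(0)$ converge to a positive, nonincreasing, log-concave function $h$ satisfying*

$$h=P(\bar Fh),\qquad \kappa=\Lambda(h,0).\tag{2}$$

*If $M_n=\max_{1\le t\le n}w_t$, then*

$$\kappa=\lim_{n\to\infty}\frac{n\sigma^2-E[(M_n^+)^2]}{2\sigma\sqrt{2n/\pi}}.\tag{3}$$

The number $\kappa$ is an analogue, for a noisy barrier, of the limiting overshoot of a random walk (see Siegmund (1979)). Unlike an overshoot, it can have either sign.

**Theorem 1** *For fixed $F$, $\kappa$ is continuous in $\sigma$. There is a $\sigma_c\in(0,\infty)$ such that $\kappa<0$ for $\sigma<\sigma_c$ and $\kappa>0$ for $\sigma>\sigma_c$.*

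#### 2.1.2 Survival and Collapse

Let $N_T$ be the number of trades in the first $T$ rounds. Let $p_t$ be the last transaction price before round $t$, with $p_t=0$ if there has been none.

**Theorem 2** *Suppose $\sigma<\sigma_c$ and quotes are competitive. There are constants $C,c>0$ such that, at the start and after any history ending in a trade, the probability of no trade in the next $j$ rounds is at most $Ce^{-cj}$. Moreover,*

$$\liminf_{T\to\infty} N_T/T>0\ \text{ a.s.},\qquad \sup_tE(\theta_t-p_t)^2<\infty .$$

**Theorem 3** *Suppose $\sigma>\sigma_c$.*

*(i) There are $C,c>0$ such that, under every no-loss rule, the probability of a trade in round $t$ is at most $Ce^{-ct}$. Hence there is almost surely a last trade, and expected volume and expected gains from trade are bounded uniformly in the horizon.*

*(ii) Under every no-loss rule, $E(\theta_t-m_t)^2/(\sigma^2t)\to1$.*

*(iii) Under the competitive rule, $a_t/t\to\sigma^2\lambda^*$ and $b_t/t\to-\sigma^2\lambda^*$ almost surely, where $\lambda^*$ is the unique positive solution of $\int xe^{-\lambda x}F(x)h(x)\,dx=0$.*

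Part (ii) says that, to first order, the market ends up knowing no more than if it had never opened.

The intuition is that silence is informative. During a lull, an unexecuted ask trims the upper tail of beliefs, which take the shape $h$ near the quote. If $\kappa<0$, the standing ask becomes profitable and is undercut, so the quotes move inward until they find a trader. If $\kappa>0$, the ask must retreat. It retreats at a linear rate, while the value spreads out only at rate $\sqrt t$. Each lull therefore has a fixed positive chance of being permanent.

### 2.2 Intertemporal Optimization and Active Learning

A specialist maximizes undiscounted expected profit over $T$ rounds. Let $V_T$ be the supremum of this profit over all rules.

**Theorem 4** *The limit $\gamma(\sigma)=\lim_TV_T/T$ exists and is nonincreasing in $\sigma$. There is a $\sigma_s$ with*

$$\sigma_c<\sigma_s<\infty$$

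*such that $\gamma(\sigma)>0$ for $\sigma<\sigma_s$ and $\gamma(\sigma)=0$ for $\sigma>\sigma_s$. For all sufficiently large $\sigma$, $V_T$ is bounded in $T$.*

Just above $\sigma_c$, a lull can be ended by accepting a very small loss on one trade. That trade locates the value and creates a profit opportunity of fixed size in the next round. The specialist collects this profit, whereas competing dealers would bid it away.

Traders' surplus is $\sum_{t\le T}[(w_t-a_t)^++(b_t-w_t)^+]$. Let $J_T$ be the number of rounds up to $T$ in which some quote has negative conditional expected profit.

**Corollary 1** *Suppose $\sigma_c<\sigma<\sigma_s$. There is a $c>0$ such that, for all large $T$ and every rule earning at least $V_T/2$, each of $EN_T$, $EJ_T$ and traders' expected surplus is at least $cT$. Under no-loss rules, expected profit and traders' expected surplus are bounded in $T$.*

## 3 Applications of the Model

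### 3.1 Example 1: Normal Private Values

Let $\eta_t\sim N(0,\tau^2)$. By scaling, $\sigma_c/\tau$ and $\sigma_s/\tau$ are absolute constants. Any negative $\kappa_n$ certifies survival, and the Appendix shows that

$$\kappa_2<0\iff \pi^2\sigma^4<(\sigma^2+\tau^2)(\sigma^2+3\tau^2).\tag{4}$$

It follows that $\sigma_c>0.92\,\tau$. Competition thus survives shocks per round almost as large as the dispersion of private values.

### 3.2 Example 2: Stronger Motives for Trade

The variable $(M_n^+)^2$ is convex in the private values. By (3), a mean-preserving spread of $F$ within our class weakly lowers $\kappa$ and weakly raises $\sigma_c$.

### 3.3 Example 3: Active and Thin Securities

Suppose the value has variance $\Sigma^2$ per day and $k$ traders arrive per day at equal intervals, so that $\sigma^2=\Sigma^2/k$. Competing dealers sustain the market if $k>\Sigma^2/\sigma_c^2$. If $\Sigma^2/\sigma_s^2<k<\Sigma^2/\sigma_c^2$, they fail and a specialist succeeds. If $k<\Sigma^2/\sigma_s^2$, no market maker earns profit at a positive rate.

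## 4 Conclusions

In this model, the difference between active and passive learning can decide whether a market continues to exist. Competitive learning sustains trade when a stale quote is profitable and fails permanently when it is unprofitable. On a nonempty interval of volatilities, a specialist who experiments makes both himself and the traders as a group better off, by an amount proportional to the horizon. This gives a precise long-run form to Leach and Madhavan's suggestion, and shows that it has limits.

We have not settled the competitive market at exactly $\sigma=\sigma_c$ or the specialist at exactly $\sigma=\sigma_s$. Nor do we have a formula for $\sigma_s$ comparable to (3). Variable order sizes and long-lived strategic traders are also outside the analysis.

## References

Das, S., 2005, "A Learning Market-Maker in the Glosten-Milgrom Model." *Quantitative Finance*, 5, 169-180.

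Das, S. and M. Magdon-Ismail, 2008, "Adapting to a Market Shock: Optimal Sequential Market-Making." *Advances in Neural Information Processing Systems*, 21.

Derchu, J., 2020, "A Bayesian Viewpoint on the Price Formation Process." arXiv:2012.15705.

Feys, F., 2026, "Axiomatic Market Making." arXiv:2606.09454.

Glosten, L., 1989, "Insider Trading, Liquidity, and the Role of the Monopolist Specialist." *Journal of Business*, 62, 211-235.

Glosten, L. and P. Milgrom, 1985, "Bid, Ask and Transaction Prices in a Specialist Market with Heterogeneously Informed Traders." *Journal of Financial Economics*, 14, 71-100.

Karlin, S., *Total Positivity*. Stanford: Stanford University Press (1968).

Keller, G. and S. Rady, 1999, "Optimal Experimentation in a Changing Environment." *Review of Economic Studies*, 66, 475-507.

Kolmogorov, A., I. Petrovskii and N. Piskunov, 1937, "Étude de l'équation de la diffusion avec croissance de la quantité de matière et son application à un problème biologique." *Bulletin de l'Université d'État à Moscou*, A1, 1-25.

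Kühn, C. and M. Riedel, 2012, "Price-Setting of Market Makers: A Filtering Problem with an Endogenous Filtration." arXiv:1210.4000.

Leach, J. C. and A. Madhavan, 1990, "Intertemporal Price Discovery by Market Makers: Active versus Passive Learning." Rodney L. White Center Working Paper 15-90.

Leach, J. C. and A. Madhavan, 1993, "Price Experimentation and Security Market Structure." *Review of Financial Studies*, 6, 375-404.

Lovász, L. and S. Vempala, 2007, "The Geometry of Logconcave Functions and Sampling Algorithms." *Random Structures and Algorithms*, 30, 307-358.

Mailath, G. and G. Nöldeke, 2006, "Extreme Adverse Selection, Competitive Pricing, and Market Breakdown." Cowles Foundation Discussion Paper 1573.

Nadkarni, V., J. Hu, R. Rana, C. Jin, S. Kulkarni and P. Viswanath, 2023, "ZeroSwap: Data-driven Optimal Market Making in DeFi." arXiv:2310.09413.

Prékopa, A., 1973, "On Logarithmic Concave Measures and Functions." *Acta Scientiarum Mathematicarum*, 34, 335-343.

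Siegmund, D., 1979, "Corrected Diffusion Approximations in Certain Random Walk Problems." *Advances in Applied Probability*, 11, 701-719.

Stam, A., 1959, "Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon." *Information and Control*, 2, 101-112.

## APPENDIX

The positive constants $C,c$ may change from line to line. They may depend on $F$, $\sigma$ and parameters fixed in a proof, but never on the date or the history.

**Preliminaries.** The *slope* of a positive function $u$ means $(\log u)'$. For nonnegative, nonzero functions, write $u\preceq\tilde u$ if $u(y)\tilde u(x)\le u(x)\tilde u(y)$ whenever $x<y$. This is the likelihood-ratio order.

**(P1)** The order is transitive, two such inequalities may be multiplied, and convolution with a log-concave density preserves it (Karlin (1968)). For densities it implies stochastic dominance. Hence $\Lambda(u,a)$ is increasing in $u$. If $u$ is log-concave, then $u\preceq u(\cdot-d)$ for $d\ge0$. Marginals and convolutions of log-concave functions are log-concave (Prékopa (1973)).

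**(P2)** Put $L_{b,a}(x)=F(a-x)-F(b-x)$. The likelihoods of a sale, no trade and a purchase are $L_{-\infty,b}=\bar F(\cdot-b)$, $L_{b,a}$ and $L_{a,\infty}=F(\cdot-a)$. Since $L_{b,a}=f*1_{[b,a]}$, it is log-concave and $\preceq$-increasing in both $b$ and $a$. For finite $a$, its slope tends to $-\infty$ as $x\to\infty$.

**(P3)** A log-concave density with mean 0 and variance 1 is at most 1 everywhere and at least $1/16$ on $[-1/9,1/9]$. It gives mass at least $1/e$ to each side of 0, and mass at most $e^{1-x}$ to $\{|y|>x\}$ (Lovász and Vempala (2007), Section 5). In particular, for log-concave $X$, a bound on $E|X-z|$ gives a uniform exponential bound on the tails of $X-z$.

**(P4)** A log-concave density $u$ with mean $m$ has slope at most $1/d$ at $m+d$, for $d>0$. Indeed, if the slope there is $\alpha>0$, then $u\succeq e^{\alpha x}1\{x\le m+d\}$, so $m\ge m+d-1/\alpha$.

**(P5)** Completing the square gives $P(e^{-\lambda x}u)(x)\propto e^{-\lambda x}(Pu)(x-\lambda\sigma^2)$.

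**(P6)** Call $u$ *$K$-steep beyond $z$* if its slope is at most $-K$ on $[z,\infty)$. Equivalently, $u\preceq e^{-Kx}1\{x\ge z\}$. Fix $K_0\ge1$ so large that the density proportional to $F(y)e^{-K_0y}1\{y\ge-2\}$ has mean at most $-1$. A density $u$ that is $K_0$-steep beyond $z$ then has mean at most $z+1$ and satisfies $\Lambda(u,z+2)\le-1$.

If $u$ is $(K+1)$-steep beyond $z$, then by (P5), $Pu\preceq e^{-(K+1)x}G(x-z-(K+1)\sigma^2)$, where $G$ is the distribution function of $g$. So $Pu$ is $K$-steep beyond $z+C$. For fixed $K$, this $C$ is bounded when $\sigma$ ranges over a compact subset of $(0,\infty)$.

**Proof of Lemma 1:** Let $L_i$ be the likelihood of the outcome in round $i$. Then $\mu_t(x)e^{x^2/(2\sigma^2t)}$ is proportional to $E[\prod_{i<t}L_i(\theta_i)\mid\theta_t=x]$. Write $\theta_i$ as $ix/t$ plus a Gaussian bridge. Prékopa's theorem shows that this expectation is log-concave in $x$.

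Consequently $\mu_t(a+\cdot)$ is strictly $\preceq$-decreasing in $a$, and (1) is strictly decreasing. Continuity follows from dominated convergence. At $a=m_t$, the numerator of (1) is $\int y(F(y)-\frac12)\mu_t(m_t+y)\,dy>0$. The slope of $\mu_t$ tends to $-\infty$, so (1) is negative for large $a$ by (P6). ∎

**Proof of Lemma 2:** Each $u_n$ is positive, nonincreasing and log-concave. Since $u_1\le u_0$ and $u_1\preceq u_0$, induction gives $u_{n+1}\le u_n$ and $u_{n+1}\preceq u_n$. So $\kappa_n$ decreases. Also, $h_n=u_n/u_n(0)$ increases with $n$ on $x<0$ and decreases with $n$ on $x>0$.

Put $\beta_n=u_{n+1}(0)/u_n(0)\le1$, so that $\beta_nh_{n+1}=P(\bar Fh_n)$. Evaluating at 0 gives $1\ge\frac12G(-1)h_n(-1)$. By log-concavity, $h_n(x)\le Ce^{C|x|}$ on $x\le0$, while $h_n\le h_1$ on $x\ge0$. These bounds justify dominated convergence. We obtain $h_n\to h$ and $\beta_n\to\beta\in(0,1]$, with $\beta h=P(\bar Fh)$, so that $h>0$. We also obtain

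$$\Lambda(e^{-\lambda x}u_n,0)\to\Lambda(e^{-\lambda x}h,0)\quad\text{for every }\lambda\ge0.\tag{5}$$

The slope of $h$ has a finite limit $-\alpha\le0$ at $-\infty$. Let $x\to-\infty$ in

$$\beta=\int g(y)\bar F(x+y)\frac{h(x+y)}{h(x)}\,dy.$$

Fatou's lemma gives $\beta\ge e^{\alpha^2\sigma^2/2}\ge1$. This proves (2).

By induction, $u_n(x)=\Pr(M_n\le-x)$. Let $M_n'=\max(\eta_0,M_n)$, with $\eta_0$ an independent private value. Then $F(x)u_n(x)=\Pr(M_n\le-x<M_n')$, and $M_{n+1}$ is distributed as $M_n'$ plus an independent shock. Integrating in $x$ gives

$$\kappa_n=\frac{\sigma^2-(EM_{n+1}^2-EM_n^2)}{2(EM_{n+1}-EM_n)},\tag{6}$$

with a positive denominator. Since $E\max_{t\le n}\theta_t\sim\sigma\sqrt{2n/\pi}$ and $E\max_{t\le n}|\eta_t|=O(\log n)$, we have $EM_n\sim\sigma\sqrt{2n/\pi}$. Also $E(M_n^-)^2\le Ew_1^2$. The Stolz–Cesàro theorem now gives (3). ∎

**Proof of Theorem 1:** Let $k(\tau)$ be the value of $\kappa$ when the volatility is 1 and private values are $\tau\eta_t$. By scaling, $\kappa=\sigma k(1/\sigma)$. By (3), $k$ is a finite limit of concave functions on $(0,\infty)$, so it is concave and continuous. It suffices to show that $k$ is negative for large $\tau$ and positive for small $\tau$.

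For large $\tau$, fix $F$ and let $\sigma\to0$. Then $u_2\to\bar F^2$, with $u_2\le Ce^{-x^+}$. The numerator of $\kappa_2$ tends to

$$\int xF\bar F^2\,dx=\int xF\bar F\,(\bar F-\tfrac12)\,dx<0.$$

Thus $\kappa\le\kappa_2<0$ for small $\sigma$.

For small $\tau$, take volatility 1. Equation (2) gives $h(1)\ge\frac12G(-2)h(-1)$. By log-concavity and monotonicity, $h(x)\le Ce^{C|x|}h(1)$ on $x\le0$, with $C$ independent of $\tau$. Therefore

$$\int xF(x/\tau)h(x)\,dx\ge h(1)\Big[\frac14-C\int_{-\infty}^0|x|e^{C|x|}F(x/\tau)\,dx\Big],$$

which is positive for small $\tau$. ∎

The next lemma shows that a lull creates room to undercut the ask.

**Lemma 3** *Let $\lambda\ge0$, $v=\lambda\sigma^2$ and $r>\Lambda(e^{-\lambda x}h,0)$. There are $n\ge1$, $D\ge2$ and $\varepsilon>0$ with the following property. Suppose that no trade occurs in rounds $t-n,\dots,t-1$ and that, for some $A$:*

*(a) $a_{t-n+i}\le A+iv$ and $b_{t-n+i}\le A+iv-D$ for $0\le i<n$;*

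*(b) $\mu_{t-n}$ has slope at most $-\lambda+2/D$ on $[A-D/2,\infty)$.*

*Then $\Lambda(\mu_t,A+nv-\varepsilon)<r$.*

**Proof:** By (5) and continuity, choose $n$ and then $\varepsilon$ with $\Lambda(e^{-\lambda x}u_n,-\varepsilon)<r$. Translate so that $A=0$, and define

$$u_{0,D}=e^{2x/D}1\{x\ge-D/2\},\qquad u_{i+1,D}=P(L_{-D,0}\,u_{i,D}).$$

By (b), $\mu_{t-n}\preceq e^{-\lambda x}u_{0,D}$. By (a), (P2), (P5) and induction, $\mu_{t-n+i}\preceq e^{-\lambda x}u_{i,D}(x-iv)$. Hence

$$\Lambda(\mu_t,nv-\varepsilon)\le\Lambda(e^{-\lambda x}u_{n,D},-\varepsilon).$$

For $D\ge2$ we have $L_{-D,0}u_{0,D}\le\bar F(x)(1+e^x)\le Ce^{-x^+}$, and therefore $u_{n,D}\le Ce^{-x^+}$ uniformly in $D$. As $D\to\infty$, dominated convergence gives $u_{n,D}\to u_n$, and the right side tends to $\Lambda(e^{-\lambda x}u_n,-\varepsilon)<r$. ∎

For $r\in[0,1]$, define the *$r$-quotes* by $a_t=\min\{a\ge m_t:\Lambda(\mu_t,a)\le r\}$ and its mirror image. The 0-quotes are the competitive quotes. After a trade at an $r$-quote, the posterior mean is within $r$ of the price.

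Fix $B\ge1$. Call $H_s$ *anchored at $z$* if the likelihood of the outcome in round $s$ is $\bar F(\cdot-z)$ or $F(\cdot-z)$, and the mean of $\nu_s$ is within $B$ of $z$. The empty history counts as anchored at 0.

**Lemma 4** *Suppose $H_s$ is anchored at $z$.*

*(a) Given $H_s$, $\theta_s-z$ has uniformly exponential tails. If the likelihood is $\bar F(\cdot-z)$, then for every $K$, $\nu_s$ is $K$-steep beyond $z+C$, where $C$ depends only on $F$, $K$ and $B$.*

*(b) Let $r\in[0,1]$ and $r>\kappa$. If $r$-quotes are used from round $s+1$ until the next trade, then $\Pr(\text{no trade in }s+1,\dots,s+j\mid H_s)\le Ce^{-cj}$.*

**Proof:** By symmetry, assume that $s=0$ or that the likelihood is $\bar F(\cdot-z)$.

(a) The case $s=0$ is trivial. Otherwise, by (P4), the slope of $\nu_s$ at $z+B+1$ is at most 1. Since $\mu_s$ is log-concave, the slope of $\nu_s$ at $z+x$, for $x\ge B+1$, is at most

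$$1+(\log\bar F)'(x)-(\log\bar F)'(B+1).$$

This tends to $-\infty$, which proves steepness. Steepness bounds $E[(\theta_s-z)^+\mid H_s]$, and the bound on the mean then bounds $E[|\theta_s-z|\mid H_s]$. Apply (P3).

(b) Take $n,D,\varepsilon$ from Lemma 3 with $\lambda=0$. Follow the continuation of $H_s$ in which no trade occurs, for as long as it has positive probability. Beliefs and quotes along it are deterministic. Call round $t$ *close* if $a_t\le m_t+D$.

*Step 1: close rounds.* A close round $t$ has three properties.

First, a purchase has probability at least $\bar F(D)/e$, by (P3).

Second, $\Lambda(\mu_t,m_t+D)\le1$ and $yF(y)\ge y^+/2-C$. So $\int(x-m_t)^+\mu_t\le C$, and $\theta_t-m_t$ has uniformly exponential tails given $H_{t-1}$.

Third, if there is no trade, then $\nu_t\preceq\mu_tL_{m_t,m_t+D}$. By (P2) and (P4), for any fixed $K$, $\nu_t$ is $K$-steep beyond $m_t+C$.

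*Step 2: the next $n$ asks.* Let $(t_0,z_0)$ be either $(s,z)$, or $(t,m_t)$ for a close round $t$. By (a), Step 1 and (P6), $\mu_{t_0+1}$ is $K$-steep beyond $z_0+C$ for $K=K_0+n(1+2f(0))$. This also holds for $\mu_1=g$.

Suppose a belief is $K'$-steep beyond $y$, with $K'\ge K_0$. By (P6), its ask is at most $y+2$ and its bid is at most $y+1$. The no-trade likelihood is then $\preceq F(\cdot-y-1)$, whose slope beyond $y+1$ is at most $2f(0)$. By (P6), the next belief is $(K'-1-2f(0))$-steep beyond $y+C$. Iterating gives $a_{t_0+j}\le z_0+C$ for $1\le j\le n$.

*Step 3: undercutting.* Suppose that none of the rounds $t_0+1,\dots,t$ is close, and that $t>t_0+n$. Let $A$ be the largest ask in rounds $t-n,\dots,t-1$. In those rounds $b_i\le m_i\le A-D$. By (P4), Lemma 3 applies and gives $\Lambda(\mu_t,A-\varepsilon)<r$. Round $t$ is not close, so $\Lambda(\mu_t,a_t)=r$, and hence $a_t<A-\varepsilon$. By induction, until the next close round,

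$$a_{t_0+j}\le z_0+C-\varepsilon\lfloor(j-1)/n\rfloor.\tag{7}$$

*Step 4: the length of a lull.* No trade in round $t_0+j$ requires $w_{t_0+j}\le a_{t_0+j}$. By (7) and the tail bounds, this has probability at most $Ce^{-cj}$. Here we condition on $H_s$ if $t_0=s$, and on $H_{t_0-1}$ if $t_0$ is close.

Thus a block consisting of a close round and $j\ge0$ subsequent rounds that are not close passes without trade with conditional probability at most

$$\min\{1-\bar F(D)/e,\ Ce^{-cj}\}\le e^{-c'(j+1)}$$

for some $c'>0$. Multiplying over the initial stretch and the successive blocks proves (b). ∎

**Proof of Theorem 2:** Every history ending in a trade is anchored at the transaction price. Lemma 4 with $r=0$ gives the bound on waiting times. Their first two conditional moments are therefore bounded, and the martingale strong law gives $\liminf N_T/T>0$.

Split $E(\theta_t-p_t)^2$ according to the date $s<t$ of the last trade, with $s=0$ if there is none. Lemma 4 and the conditional Cauchy–Schwarz inequality bound the term for $s$ by $C(t-s)e^{-c(t-s)}$. These terms have a bounded sum. ∎

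**Proof of Theorem 3:** The function $\lambda\mapsto\Lambda(e^{-\lambda x}h,0)$ is continuous and strictly decreasing. It equals $\kappa>0$ at zero and is eventually negative. So $\lambda^*$ exists and is unique. Fix $\lambda\in(0,\lambda^*)$ and put $v=\lambda\sigma^2$.

*Step 1: a traveling wave.* Let $\bar F_R=\bar F\,1_{(-\infty,R]}$. Starting from $h$, the iterates of $u\mapsto P(\bar F_Ru)$ decrease to a nonincreasing function $h_R$ with $h_R=P(\bar F_Rh_R)$. If $0\le h-u\le h(R)$, then

$$0\le h-P(\bar F_Ru)=P\big[\bar F1_{(R,\infty)}h+\bar F_R(h-u)\big]\le h(R).$$

Hence $0\le h-h_R\le h(R)$, which tends to zero as $R\to\infty$. Fix $R$ so large that $W=e^{-\lambda x}h_R$ satisfies $\Lambda(W,0)>0$. By (P5),

$$P(\bar F_RW)\propto W(\cdot-v).\tag{8}$$

*Step 2: the quotes retreat.* Take any history $H_s$ with $s\ge1$, and suppose that all later quotes are no-loss. Let $z^-<z^+$ be the points at which $\nu_s$ has slopes $\lambda$ and $-\lambda$. Put $A_j=z^+-R+jv$. Then

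$$\nu_s\succeq e^{-\lambda x}1\{x\le z^+\}\succeq(\bar F_RW)(\cdot-A_0),$$

so $\mu_{s+1}\succeq W(\cdot-A_1)$ by (8).

If $\mu_{s+j}\succeq W(\cdot-A_j)$, then $\Lambda(\mu_{s+j},A_j)>0$, and so $a_{s+j}>A_j$. The no-trade likelihood is then $\succeq\bar F(\cdot-A_j)\succeq\bar F_R(\cdot-A_j)$. By (8), $\mu_{s+j+1}\succeq W(\cdot-A_{j+1})$. Thus, up to and including the round of the next trade,

$$a_{s+j}>z^+-R+jv,\qquad b_{s+j}<z^-+R-jv.\tag{9}$$

Since $\nu_s$ is $\lambda$-steep beyond $z^+$, we have $\Pr(\theta_s>z^++x\mid H_s)\le e^{-\lambda x}$, and likewise below $z^-$. Together with (9), this gives

$$\Pr(\text{the next trade occurs in round }s+j\mid H_s)\le Ce^{-cj}.\tag{10}$$

*Step 3: each round can be silent.* Let $S\ge\sigma$ be the standard deviation of $\mu_t$, and let $a>m_t$ be its competitive ask. Conditionally on $H_{t-1}$,

$$a-m_t\ge E[\theta_t-m_t\mid w_t>m_t]\ge E\big[(\theta_t-m_t)(F(\theta_t-m_t)-\tfrac12)\big]\ge\frac S8\big(F(\sigma/4)-\tfrac12\big).$$

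The last inequality uses $\Pr(|\theta_t-m_t|\ge S/4)\ge\frac12$, from (P3). A no-loss spread therefore contains $[m_t-cS,m_t+cS]$. The variable $w_t$ is log-concave, with mean $m_t$ and standard deviation at most $CS$. By (P3), the probability of no trade is at least some fixed $q>0$.

*Step 4: silence can be permanent.* Fix $j_0$ with $j_0v\ge R$. By Step 3 and the tail bounds, there is a constant $C_1$ for which the following event has conditional probability at least $q^{j_0}/2$: no trade occurs in rounds $s+1,\dots,s+j_0$, and $\theta_{s+j_0}$ lies within $C_1$ of $[z^-,z^+]$. By (9), the probability of never trading again is then at least

$$\inf_{|y|\le C_1}\Pr\big(|y+w_i|<iv\text{ for all }i\ge1\big).$$

This infimum is positive. For large $k$, a union bound shows that $|w_i-\theta_k|<iv-1$ for all $i>k$ with probability at least $1/2$. Independently of this, the first $k$ constraints and $|y+\theta_k|\le1$ hold with a probability that is positive and continuous in $y$.

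So the waiting time $\omega$ to the next trade satisfies $\Pr(\omega<\infty\mid H_s)\le1-q_0$ for a fixed $q_0>0$. By (10), for a small fixed $c$,

$$E[e^{c\omega};\ \omega<\infty\mid H_s]\le1-q_0/2.$$

Applying this at successive trades and summing the geometric series gives

$$\Pr(\text{trade in round }s+j\mid H_s)\le Ce^{-cj}.\tag{11}$$

Take $s=1$. The gain from a trade is at most $|\eta_t|$, so the Borel–Cantelli lemma and Cauchy–Schwarz give the rest of (i).

*Step 5: part (ii).* There are only countably many infinite histories with finitely many trades. So the complete history $H_\infty$ almost surely takes one of countably many values of positive probability.

For any event $Z$, Bessel's inequality gives $\sum_iE[\xi_i1_Z]^2<\infty$, and hence $E[\theta_t1_Z]=o(\sqrt t)$. Thus $E[\theta_t\mid H_\infty]/\sqrt t\to0$ almost surely. The convergence also holds in $L^2$, because fourth moments are bounded. Therefore $Em_t^2=o(t)$, and $E(\theta_t-m_t)^2=\sigma^2t-o(t)$.

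*Step 6: part (iii).* Fix a complete history of positive probability. By (9), applied for each $\lambda<\lambda^*$, $\liminf a_t/t\ge\sigma^2\lambda^*$.

Along this history, $\mu_t$ is at most a fixed multiple of the unconditional density of $\theta_t$, so $m_t=O(\sqrt t)$. Now take $\lambda>\lambda^*$ and $v=\lambda\sigma^2$, and take $n,D$ from Lemma 3 with $r=0$. By (P4) and Lemma 1, for large $t$ the slope of $\mu_t$ at $vt-D/2$ is at most

$$\frac1{\sqrt t}-\frac{vt-D/2-m_t-\sqrt t}{\sigma^2t}=-\lambda+o(1).$$

Also $b_t<m_t\le vt-D$ for large $t$. So for all $t$ beyond some $t_1$, and every $A'\ge0$, the no-trade, bid and slope conditions of Lemma 3 hold with $A=A'+v(t-n)$. Choose $A'$ so that $a_t\le A'+vt$ for $t\le t_1$. Lemma 3 extends this inequality to all $t$ by induction. Letting $\lambda\downarrow\lambda^*$ completes the proof. ∎

**Proof of Theorem 4:** Profit in round $t$ is at most $|\eta_t|$, so $0\le V_T<\infty$. Revealing $\theta_T$ after round $T$ can only help the specialist, so $V_{T+T'}\le V_T+V_{T'}$. Hence $\gamma$ exists.

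A specialist facing $\sigma$ can imitate any rule designed for $\sigma'>\sigma$. He simulates an independent Gaussian walk with increment variance $\sigma'^2-\sigma^2$ and subtracts it from the prescribed quotes. Outcomes and profits then have the same law as under $\sigma'$. Randomization cannot raise $V_T$, so $\gamma$ is nonincreasing. Put $\sigma_s=\sup\{\sigma:\gamma(\sigma)>0\}$.

*Part A: $\sigma_s>\sigma_c$.* Let $\sigma\in[\sigma_c,\sigma_c+1]$ and $r\in[0,1]$. Suppose a trader sells at an $r$-quote $z$ in round $s$. By Lemma 4(a) with $B=1$ and (P6), there is a $C_2\ge1$, independent of $r$ and $\sigma$, such that $\Lambda(\mu_{s+1},z+C_2)\le-1$.

Since $|m_{s+1}-z|\le1$, an ask at $z+C_2$ is executed with probability at least $\pi_0=\bar F(C_2+1)/e$. Posting this ask alone therefore earns at least $\pi_0$ in expectation. Call this a *harvest round*. After a purchase, use its mirror image.

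By (P3), the harvest quote goes unexecuted with probability at least $1/e$. Both outcomes thus have probabilities bounded below, and $E[|\theta_{s+1}-z|\mid H_s]$ is bounded. So either outcome leaves a history anchored at the harvest quote, for some fixed $B$.

Set $r=\pi_0/2$. By Theorem 1, choose $\sigma\in(\sigma_c,\sigma_c+1]$ with $\kappa<r$. The specialist posts $r$-quotes until a trade occurs, takes one harvest round, and repeats. Let $N_T'$ count the trades at $r$-quotes. By Lemma 4(b), the martingale strong law and Fatou's lemma, $\liminf EN_T'/T>0$. Each such trade costs at most $r$ in expectation, and is followed by a harvest unless it occurs in round $T$. Hence

$$V_T\ge(\pi_0-r)EN_T'-\pi_0,$$

and $\gamma(\sigma)>0$.

*Part B: $V_T$ is bounded for large $\sigma$.* Rescale so that the volatility is 1 and private values are $\tau\eta_t$, with $\tau$ small. Fix an even $C^2$ function $\psi$ with $\psi(0)=0$ and $0\le\psi''\le1$, such that $\psi''=1$ on $[-2,2]$ and $\psi''=0$ outside $[-3,3]$. Then $\psi\ge0$ and $|\psi'|\le3$. Define

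$$I(u)=\int u\,\psi(u'/u)\,dx,\qquad \Delta(u)=\int(|u'|-2u)^+dx.$$

Both integrands are convex and homogeneous in $(u,u')$, so convolution reduces both functionals. For a log-concave density with Gaussian tails, let $x_k$ be a point at which the slope is $-k$. Integrating $|u'|$ over the tails gives

$$\tfrac12\big[u(x_4)+u(x_{-4})\big]\le\Delta(u)\le u(x_2)+u(x_{-2}).\tag{12}$$

*Step 1: shocks reduce $I$.* Let $u$ be $\nu_t$ convolved with $N(0,\zeta)$, for $0<\zeta\le1$, and let $\ell=\log u$. Both $u$ and $u'$ solve the heat equation, so the chain rule gives

$$\big(\partial_\zeta-\tfrac12\partial_x^2\big)\big[u\psi(\ell')\big]=-\tfrac12\psi''(\ell')(\ell'')^2u.$$

The partial derivatives of $u\psi(u'/u)$ with respect to $u$ and $u'$ are bounded, and $u$ and its derivatives have Gaussian tails. We may therefore integrate in $x$ without boundary terms:

$$\frac{dI(u)}{d\zeta}=-\frac12\int\psi''(\ell')(\ell'')^2u\,dx.$$

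On $[x_1,x_2]$ we have $u(x)\ge u(x_2)e^{x_2-x}$. By Cauchy–Schwarz,

$$1=\Big(\int_{x_1}^{x_2}|\ell''|\Big)^2\le\int_{x_1}^{x_2}(\ell'')^2u\ \int_{x_1}^{x_2}\frac1u\ \le\ \frac1{u(x_2)}\int_{x_1}^{x_2}(\ell'')^2u.$$

The same holds in the left tail. By (12), $dI(u)/d\zeta\le-\frac12\Delta(u)\le-\frac12\Delta(\mu_{t+1})$. Since $I(u)\le I(\nu_t)$ for every $\zeta>0$, integration yields

$$I(\mu_{t+1})+\tfrac12\Delta(\mu_{t+1})\le I(\nu_t).\tag{13}$$

*Step 2: quotes add little to $I$.* Let $\rho_t$ be the density of $w_t$ given $H_{t-1}$, and put $Q_t=\rho_t(a_t)+\rho_t(b_t)$, with $\rho_t(\pm\infty)=0$. For each outcome likelihood $L$, the bound $|\psi'|\le3$ gives

$$I(\mu_tL)\le\int L\mu_t\psi(\mu_t'/\mu_t)+3\int\mu_t|L'|.$$

Summing over outcomes gives $E[I(\nu_t)\mid H_{t-1}]\le I(\mu_t)+6Q_t$. Combining this with (13) and telescoping,

$$\sum_{t\le T}E\big[\tfrac12\Delta(\mu_t)-6Q_t\big]\le I(g)+\tfrac12\Delta(g).\tag{14}$$

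*Step 3: a bound on current profit.* Drop the subscript $t$, and let $\Pi(a)=-\int yF(y/\tau)\mu(a+y)\,dy$ be the expected profit on an ask $a$. Put

$$c_0=\int_0^\infty ye^{-6y-y^2/2}dy,\qquad\varepsilon=c_0/48.$$

Take $\tau$ so small that $Ee^{6\tau|\eta|}\le2$ and $\int_{-\infty}^0|y|e^{6|y|}F(y/\tau)\,dy\le\varepsilon/8$. We claim that, for every $a$,

$$\Pi(a)\le\varepsilon\big[\tfrac14\mu(x_4)-6\rho(a)\big].\tag{15}$$

Since $\mu$ is log-concave and is a convolution with $N(0,1)$, we have $-1\le(\log\mu)''\le0$. Its slope at $a_0=x_4+2$ is therefore $-\alpha$ for some $\alpha\in[4,6]$, and

$$e^{-\alpha y-y^2/2}\le\mu(a_0+y)/\mu(a_0)\le e^{-\alpha y}.$$

It follows that $-\Pi(a_0)\ge c_0\mu(a_0)/4$ and $\rho(a_0)\le2\mu(a_0)$. So $-\Pi(a_0)/\rho(a_0)\ge6\varepsilon$.

The ratio $-\Pi(a)/\rho(a)$ is the product of $\Lambda(\mu,a)$ and $\Pr(w>a)/\rho(a)$. Both factors are positive at $a_0$ and nonincreasing in $a$, the second because $\rho$ is log-concave. This proves (15) for $a\le a_0$.

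For $a>a_0$, use the tangent bound $\mu(x)\le\mu(x_4)e^{-4(x-x_4)}$. It gives $\Pi(a)\le\varepsilon\mu(x_4)/8$ and $6\rho(a)\le12e^{-8}\mu(x_4)\le\mu(x_4)/8$. So (15) holds in this case too.

Adding the mirror image of (15) and using (12), conditional expected profit in round $t$ is at most $\varepsilon[\frac12\Delta(\mu_t)-6Q_t]$. By (14), $V_T$ is bounded, and so $\sigma_s<\infty$. ∎

**Proof of Corollary 1:** Profit on a trade is at most $|\eta_t|$. By Cauchy–Schwarz, $V_T/2\le(T\,E\eta_1^2\,EN_T)^{1/2}$. Since $\gamma>0$, this gives $EN_T\ge cT$.

Given $H_{t-1}$, the density of $w_t$ is at most $f(0)$. A quote executed with probability $q$ therefore gives the trader an expected surplus of at least $q^2/(2f(0))$. By Jensen's inequality, total expected surplus is at least $(EN_T)^2/(4f(0)T)$.

Consider a run of no-loss rounds that begins after round 1 or after a loss-making round. Extend it to a no-loss continuation by withdrawing all quotes when the run ends. By (11), the run contains at most $C$ trades in conditional expectation. Hence $EN_T\le(1+C)(1+EJ_T)$, which gives the bound on $EJ_T$.

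Finally, under a no-loss rule, expected profit and traders' expected surplus are both nonnegative. Their sum is the expected gain from trade, which is bounded by Theorem 3(i). ∎

**Proof of (4):** By symmetry, the maximum and minimum of $w_1,w_2$ have the same second moment. So $EM_2^2=\frac32\sigma^2+\tau^2$.

Regard $w_1,w_2,w_3$ as the vertices of a triangle in $L^2$. Gaussian integration by parts gives

$$EM_3^2=\sum_i\mathrm{Var}(w_i)\Pr(w_i=M_3)+\sum_{i<j}\frac{\|w_i-w_j\|_2}{\sqrt{2\pi}}\,E\big[w_i1\{w_i=M_3\}\mid w_i-w_j=0\big].$$

The increments are reversible in time, so $\Pr(w_1=M_3)=\Pr(w_3=M_3)$. The first sum is therefore $2\sigma^2+\tau^2$.

Each conditional expectation equals $(2\pi)^{-1/2}$ times the signed distance to the corresponding edge from the projection of the origin onto the triangle's plane. The second sum is therefore the triangle's area divided by $\pi$, which is $\sqrt{(\sigma^2+\tau^2)(\sigma^2+3\tau^2)}/(2\pi)$. Substituting into (6) gives (4). ∎
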